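# Empirical Risk Minimization Without a Bound on the Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lugosi and Zeger obtained universally consistent series and neural network estimates by minimizing the empirical $L_p$-error under a bound on the coefficients. We determine when the bound can be omitted. For series with $o(n)$ terms, some choice of unconstrained minimizers is weakly universally consistent if and only if the approximating spaces consist of step functions and split into blocks of bounded size and bounded circuit imbalance. The criterion does not depend on $p$. For networks of threshold neurons, the bound can be omitted on the line and in no higher dimension. In the negative cases a single noiseless distribution defeats every minimizer, however slowly the model grows, although many of these estimates are consistent for all bounded responses.**

***Index Terms*— Regression estimation, universal consistency, least squares, series methods, neural networks, circuits.**

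## I. Introduction

Consider a random pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X$ is $\mathbb R^d$ or a cube in it. Fix $1\le p<\infty$ and suppose that $\mathbf E|Y|^p<\infty$. We write $\mu$ and $\nu$ for the laws of $X$ and $(X,Y)$, and $\mu_n$ and $\nu_n$ for the corresponding empirical measures of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. The error and the empirical error of a function $f$ are

$$J_p(f)=\Big(\int|f(x)-y|^p\,d\nu\Big)^{1/p},\qquad J_{p,n}(f)=\Big(\int|f(x)-y|^p\,d\nu_n\Big)^{1/p},$$

and $J_p^*$ is the minimum of $J_p$ over all measurable functions.

*Definition 1:* Estimates $m_n$ are *weakly* (*strongly*) *consistent* if $J_p(m_n)\to J_p^*$ in probability (almost surely). They are *universally* so if this holds for every distribution with $\mathbf E|Y|^p<\infty$.

Lugosi and Zeger [12] proved universal consistency for minimizers of $J_{p,n}$ over linear combinations of $k_n$ basis functions, and over networks of $k_n$ neurons. In both cases the absolute values of the coefficients may sum to at most $\beta_n$. Ordinary least squares has no such parameter, and the histogram does not need one. We ask which other models can do without it.

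The answer is that very few can, and that the others fail in the following strong sense.

*Definition 2:* Minimization over classes $\mathcal F_n$ *explodes* for a distribution if there are $c>0$ and $n_1<n_2<\cdots$ such that, for each $j$, with probability at least $c$ every minimizer $f$ of $J_{p,n_j}$ over $\mathcal F_{n_j}$ has $J_p(f)\ge j$.

Section II describes the estimates and earlier work. Sections III and IV give general tools for proving consistency and explosion, and Section V collects the linear algebra. Our main results are the characterization for series in Section VI and the dichotomy for networks in Section VII. Three consequences illustrate them.

*Remark 1 (Smooth Bases):* If one basis function takes infinitely many values, then no growth rate of $k_n$ is slow enough, even when $Y$ is a $\{0,1\}$-valued function of $X$. This covers polynomials and trigonometric series.

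*Remark 2 (Walsh Series):* Let $k_n\to\infty$ and $k_n/n\to0$. Least squares on the first $k_n$ Walsh functions can be made weakly universally consistent exactly when the odd part of $k_n$ stays bounded. Thus powers of two work, and powers of two plus one do not.

*Remark 3 (Unbounded Responses):* Theorem 1 of [12] passes from a uniform law of large numbers for bounded $Y$ to consistency for all $Y$ with $\mathbf E|Y|^p<\infty$. Mere consistency for bounded $Y$ does not suffice. Slowly growing threshold networks in the plane are a counterexample.

## II. Unconstrained Minimization

For series, let $\psi_1\equiv1,\psi_2,\dots$ be bounded measurable functions whose span is dense in $L_p(\mu)$ for every $\mu$, and put

$$V_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}.$$

For networks, let $\mathcal X=\mathbb R^d$, and let $\mathcal H_k$ consist of the functions

$$c_0+\sum_{i=1}^k c_i\,I_{\{a_i^Tx+b_i\ge0\}}$$

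with arbitrary parameters. We minimize $J_{p,n}$ over $V_{k_n}$ or $\mathcal H_{k_n}$, where $k_n\to\infty$. On the sample each class is a finite union of linear spaces, so minimizers exist. They are always chosen measurably. Networks are also dense in $L_p(\mu)$ [12, Lemma 9]. Comparing $m_n$ with a fixed, nearly optimal function and using the strong law, we get in both cases

$$\limsup_n J_{p,n}(m_n)\le J_p^*\quad\text{a.s.}\tag{1}$$

Positive results for unconstrained series, such as those of Belloni *et al.* [1] and Chen and Christensen [3], restrict the distribution of $X$. Distribution-free results bound the coefficients or truncate the fit; see Györfi, Kohler, Krzyżak, and Walk [9, Ch. 10]. The classical exception is the histogram, which is a local average and falls under Stone's theorem [17]. In pattern recognition, where the loss is bounded, Faragó and Lugosi [8] showed that threshold networks with unrestricted weights are universally consistent if $k_n\log n/n\to0$.

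Several negative results are known. An example of Devroye, reported in [9, Ch. 10], shows that untruncated piecewise linear least squares can have infinite expected error. Binev, Cohen, Dahmen, and DeVore [2] showed that piecewise polynomial fits lack the high-probability guarantees of piecewise constant ones. Shamir [15] and Mourtada, Vaškevičius, and Zhivotovskiy [13] rule out distribution-free risk bounds for estimates that take values in a linear class. Their distributions vary with $n$, so they do not decide universal consistency. Indeed, the estimate of [12] takes values in $V_{k_n}$ and is universally consistent. We know of no earlier necessary and sufficient condition on the basis, and of no earlier result of this kind for networks.

## III. Deficient Cells

Suppose that $m_n$ is constant on each cell of a partition with at most $q_n=o(n)$ cells. The partition is either nonrandom or, for $d=1$, a data-dependent partition into intervals. Call a cell $A$ *deficient* if $\mu_n(A)<\mu(A)/32$, and let $\Delta_n$ be the union of the deficient cells. In the next theorem, limits may be taken along any fixed infinite set of sample sizes.

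*Theorem 1:* We have $\mu(\Delta_n)\to0$ a.s. If (1) holds and

$$\int_{\Delta_n}|m_n|^p\,d\mu\to0\quad\text{a.s.},\tag{2}$$

then $J_p(m_n)\to J_p^*$ a.s.

*Proof:* We begin with a counting argument familiar from data-dependent histograms (Nobel [14]). Let $\mathcal A_n$ be the class of sets $\bigcup_A A\times I_A$, where $A$ runs through an admissible partition and the $I_A$ are intervals, possibly empty.

Sort $n$ given points by cell and then by second coordinate. A set in $\mathcal A_n$ picks out at most $q_n$ runs, which can be done in at most $\sum_{i\le2q_n}\binom{n+1}i$ ways. Intervals partition the points in at most $\sum_{i\le q_n}\binom ni$ ways. Hence the shatter coefficient is $e^{o(n)}$. The Vapnik–Chervonenkis inequality [5, Theorem 12.5] gives

$$\mathbf P\Big\{\sup_{\mathcal A_n}|\nu_n-\nu|>\epsilon\Big\}\le e^{o(n)-n\epsilon^2/32},$$

so the supremum tends to zero a.s. Taking the set $\Delta_n\times\mathbb R$ proves the first claim.

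Put $\ell_n(x,y)=|m_n(x)-y|^p$. The sublevel sets of $\ell_n$ belong to $\mathcal A_n$, so for each $t$

$$\int\min(\ell_n,t)\,d(\nu_n-\nu)\to0\quad\text{a.s.}\tag{3}$$

Define

$$R_t=\mathbf E\inf_a\mathbf E\big(\min(|a-Y|^p,t)\,\big|\,X\big).$$

The conditional expectation is continuous in $a\in[-\infty,\infty]$ and increases with $t$. By compactness its minimum converges to the minimum of its limit, and therefore $R_t\uparrow(J_p^*)^p$. Since $\int\min(\ell_n,t)\,d\nu\ge R_t$, (1) and (3) give

$$\limsup_n\int(\ell_n-t)_+\,d\nu_n\le(J_p^*)^p-R_t.$$

The inequality $|m_n|^p\le2^p(\ell_n+|y|^p)$ and the strong law now imply

$$\lim_{t\to\infty}\limsup_n\int(|m_n|^p-t)_+\,d\mu_n=0\quad\text{a.s.}$$

Outside $\Delta_n$ each cell has $\mu(A)\le32\mu_n(A)$. By (2), we may therefore replace $\mu_n$ by $\mu$. Since $\ell_n\le2^p(|m_n|^p+|y|^p)$, it follows that

$$\lim_{t\to\infty}\limsup_n\int(\ell_n-t)_+\,d\nu=0\quad\text{a.s.}$$

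Together with (1) and (3), this yields $\limsup_n\int\ell_n\,d\nu\le(J_p^*)^p$. ∎

To verify (2), we must show that large responses rarely occur next to deficient sets. A maximum over the empty set is taken to be zero.

*Lemma 1:* For each power of two $N$, let $\mathcal S_{N,1},\mathcal S_{N,2},\dots$ be finite families of pairs $A\subset B$ of nonrandom Borel sets. Suppose that the sets $B$ within each family are disjoint, and that

$$w_{N,l}=\max_{(A,B)\in\mathcal S_{N,l}}N\mu(A)e^{-N\mu(A)/32}$$

satisfies $\sum_lw_{N,l}\le C$. Let $Z_i=z(Y_i)\ge0$ be integrable, and put

$$\Sigma_N=\sum_l\sum_{(A,B)\in\mathcal S_{N,l}}\mu(A)\,I_{\{\mu_N(A)<\mu(A)/4\}}\max_{i\le2N,\,X_i\in B}Z_i.$$

Then $\limsup_N\Sigma_N\le3C\,\mathbf EZ_1$ a.s.

*Proof:* Let $N'$ and $N''-N'$ be Poisson variables with means $N/2$ and $5N/2$, independent of each other and of the data. By the Borel–Cantelli lemma, eventually $N'\le N$, $N''\ge2N$, and $\max_{i\le2N}Z_i\le N$. Then $\Sigma_N$ is at most

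$$\Sigma_N'=\sum_l\sum_{(A,B)\in\mathcal S_{N,l}}\mu(A)\,\xi_A\,\zeta_B.$$

Here $\xi_A$ indicates that fewer than $N\mu(A)/4$ of $X_1,\dots,X_{N'}$ lie in $A$, and $\zeta_B$ is the maximum of $Z_iI_{\{Z_i\le N\}}$ over $i\le N''$ with $X_i\in B$.

Chernoff's bound gives $\mathbf E\xi_A\le e^{-N\mu(A)/16}$, and adding a point cannot increase $\xi_A$. Bound the maximum by a sum and apply the Mecke equation [11, Theorem 4.1]. For $r=1,2$ we obtain

$$\mathbf E\,\xi_A\zeta_B^r\le3Ne^{-N\mu(A)/16}\,\mathbf E\,Z_1^rI_{\{Z_1\le N,\,X_1\in B\}}.$$

The terms within one family are independent. Their sum therefore has mean at most $3w_{N,l}\mathbf EZ_1$ and variance at most $3w_{N,l}^2N^{-1}\mathbf EZ_1^2I_{\{Z_1\le N\}}$. Adding means and standard deviations over $l$ gives

$$\mathbf E\Sigma_N'\le3C\,\mathbf EZ_1,\qquad \operatorname{Var}\Sigma_N'\le3C^2N^{-1}\mathbf EZ_1^2I_{\{Z_1\le N\}}.$$

Over the powers of two, the variances sum to at most $6C^2\mathbf EZ_1$. Chebyshev's inequality and the Borel–Cantelli lemma finish the proof. ∎

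## IV. Forced Extrapolation

As in Devroye's work on slow convergence [4], we build a single distribution out of pieces that act at different sample sizes.

Let $F$ be a finite set with labels $h(x)$. A *trap* over $F$ is a finite set $G$, disjoint from $F$, with masses $w(x)>0$ and labels $h(x)$. Its *cost* is $\sum_Gw(1+|h|^p)$. Draw $n$ independent points from a distribution that has these masses on $G$, and let $S$ be the set of points of $G$ that are drawn. The trap *springs at level* $M$ if some $f\in\mathcal F_n$ equals $h$ on $F\cup S$, and every such $f$ satisfies $\sum_Gw|f|^p\ge M$.

*Lemma 2:* Suppose that $c>0$ and a finite set $E$ have the following property. For every finite labeled set $F$ disjoint from $E$ and all $\epsilon,M>0$, there are infinitely many $n$ for which some trap over $F$, disjoint from $E$ and of cost at most $\epsilon$, springs at level $M$ with probability at least $c$.

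Then minimization explodes for a discrete distribution with $Y=h(X)$ and $\mathbf E|Y|^p\le1$. Every nonzero value of $h$ is a label of one of the traps.

*Proof:* Start with $n_0=1$ and $F_0=\{x_*\}$, where $x_*\notin E$ and $h(x_*)=0$. At stage $j$, choose $n_j>n_{j-1}$ and a trap $G_j$ over $F_{j-1}$ with cost at most $c2^{-j}/(3n_{j-1})$ and level $(j+1)^p$. Put $F_j=F_{j-1}\cup G_j$. The mass not used by any trap, which is at least $2/3$, goes to $x_*$.

We may take $n_j$ so large that all of $F_{j-1}$ is drawn with probability at least $1-c/3$. The probability that the $n_j$ draws meet a later trap is at most $c/3$. Hence, with probability at least $c/3$, the trap $G_j$ springs and the set of sample points is exactly $F_{j-1}\cup S$. The minimal empirical error is then zero. Every minimizer interpolates, so it has $L_p(\mu)$-norm at least $j+1$ and error at least $j$. ∎

## V. Circuits and Blocks

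Let $V$ be one of the spaces $V_k$, and let $e_x$ be the functional $f\mapsto f(x)$ on $V$. The *cells* of $V$ are the classes of points with equal $e_x$. We call $V$ a *step space* if it has finitely many cells. To exclude a degenerate situation, **we assume throughout that every cell of a step space $V_k$ is an infinite set.**

A finite set is *independent* if its functionals are linearly independent, that is, if $V$ interpolates arbitrary values on it. A *circuit* is a minimal dependent set. It carries a relation

$$\sum_xc_xf(x)=0\qquad(f\in V),$$

which is unique up to scale and has no zero coefficient.

For a step space, the *circuit imbalance* $\kappa(V)$ is the largest ratio $|c_x/c_{x'}|$ in any such relation. This quantity comes from linear programming and is tied to Stewart's bound [16] on weighted projections; see the survey of Ekbatani, Natura, and Végh [6].

The *blocks* of a step space are the minimal nonempty sets $B$ such that $fI_B\in V$ for all $f\in V$. They partition $\mathcal X$ into unions of cells, and empirical minimization takes place on each block separately. Let $b(V)$ be the largest number of cells in a block. We define

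$$\chi(V)=\begin{cases}\max\{b(V),\kappa(V)\},&\text{if $V$ is a step space},\\ \infty,&\text{otherwise.}\end{cases}$$

Thus $\chi(V)=1$ exactly when $V$ is the space of all histograms on a finite partition.

A step space consists of all functions that satisfy its circuit relations. Its blocks are therefore the connected components of the matroid of the $e_x$. We use three standard facts.

*Lemma 3:*

a) (Whitney; see [6, Proposition 2.2].) Every circuit lies in one block, and any two points of a block lie in a common circuit.

b) (Fulkerson, Rockafellar; see [6, Lemma 2.1].) If a finite family of vectors satisfies $\sum_i\rho_iv_i=0$ and $\rho_j\ne0$, then there is a relation $\sum_ic_iv_i=0$ of minimal support with $c_j\ne0$, and with $c_i\rho_i>0$ whenever $c_i\ne0$.

c) (Erdős and Rado [7].) Given $r$ and $s$, every sufficiently large family of sets of size at most $s$ contains $r$ sets whose pairwise intersections are all equal.

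Choose a maximal independent subset of the sample and enlarge it to a maximal independent subset of $\mathcal X$. We call an empirical minimizer *basic* if it vanishes at the added points. Any minimizer can be made basic without changing its values on the sample. For histograms, this is the convention of predicting zero on empty cells.

*Lemma 4:* If $\chi(V)\le K$ and $K\ge2$, then on each block $B$ a basic minimizer satisfies

$$|m_n|\le2K^4\max_{i:\,X_i\in B}|Y_i|.$$

*Proof:* Let $L$ be the maximum on the right, and put $r_i=m_n(X_i)-Y_i$. Optimality gives subgradients $\rho_i$ of $|\cdot|^p$ at $r_i$ with $\sum_i\rho_ie_{X_i}=0$.

Suppose that $X_j\in B$ and $r_j\ne0$. Then $\rho_j\ne0$, and the relation from Lemma 3b) has $c_ir_i\ge0$ for all $i$. Hence

$$|c_jr_j|\le\sum_ic_ir_i=-\sum_ic_iY_i.\tag{4}$$

The relation involves at most $K$ points, all in $B$, and its coefficient ratios are at most $K$. So $|m_n|\le2K^2L$ at all sample points in $B$.

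For any $x\in B$, the functional $e_x$ is a combination of at most $K$ functionals from the chosen maximal independent set. Their points lie in $B$, and the coefficients have modulus at most $K$. The bound follows. ∎

*Lemma 5:* If $V$ is a step space with $\kappa(V)\le K$, then the span of $t$ functionals $e_z$ contains the functionals of at most $(4K^4+1)^t$ cells.

*Proof:* We may assume that the $t$ functionals are independent. Let $a(x)$ be the coordinate vector of an $e_x$ in their span. With respect to any independent set, nonzero coordinates have modulus in $[1/K,K]$.

Let $x,x'$ lie in different cells, and put $\delta=\|a(x)-a(x')\|_\infty$. Choose $i$ with $a_i(x)\ne0$, and let $\rho=a_i(x')/a_i(x)$, so that $|\rho-1|\le K\delta$. Since $1\in V$, we have $e_{x'}\ne\rho e_x$.

Exchange the $i$th basis element for $e_x$. The other coordinates of $e_{x'}$ become $a_j(x')-\rho a_j(x)$. One of them is nonzero, and all have modulus at most $2K^2\delta$. Thus $\delta\ge1/(2K^3)$. It remains to count points with this separation in $[-K,K]^t$. ∎

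The last lemma keeps earlier traps from interfering with later ones.

*Lemma 6:*

a) Every finite set is independent for $V_k$ when $k$ is large.

b) Let $Z_n$, for $n$ in an infinite set $\mathcal I$, be disjoint sets of size at most $s$, with $Z_n$ independent for $V_{k_n}$. Then there is a finite set $E$ such that, for each finite $F$ disjoint from $E$, the set $F\cup Z_n$ is independent for $V_{k_n}$ for infinitely many $n\in\mathcal I$.

*Proof:* For a), apply denseness to the uniform distribution on the set.

If b) fails, we can successively choose disjoint finite sets $F_1,\dots,F_{s+1}$ such that each $F_j\cup Z_n$ is dependent for all large $n\in\mathcal I$. For large $n$, the union of the $F_j$ is independent and disjoint from $Z_n$. The span of each $F_j$ then contains a nonzero vector in the span of $Z_n$. These are $s+1$ independent vectors in a space of dimension at most $s$, which is impossible. ∎

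## VI. Series Methods

We can now identify the bases that need no bound on the coefficients.

*Theorem 2:* Let $p\in[1,\infty)$, $k_n\to\infty$, and $k_n/n\to0$.

a) If $\sup_n\chi(V_{k_n})<\infty$, then basic minimizers are weakly universally consistent. They are strongly universally consistent if, in addition, $k_n$ takes a bounded number of values on each range $2^j\le n<2^{j+1}$.

b) If $\sup_n\chi(V_{k_n})=\infty$, then minimization explodes for a distribution with $Y=h(X)$ and $\mathbf E|Y|^p<\infty$.

*Proof of a):* It suffices to prove a.s. convergence along every infinite set of sample sizes that uses a bounded number of spaces in each dyadic range. Every subsequence contains such a set, so convergence in probability follows as well.

Let the integer $K\ge2$ bound $\chi(V_{k_n})$. There are at most $k_n$ blocks and hence at most $Kk_n=o(n)$ cells, so Theorem 1 applies.

For each space used in $N\le n<2N$ and each $l\le K$, form the family of pairs $(A,B)$ in which $B$ is a block and $A$ is its $l$th cell. There are boundedly many families, and each has $w_{N,l}\le12$. Thus Lemma 1 applies with a fixed $C$.

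A cell that is deficient at time $n$ has $\mu_N(A)\le2\mu_n(A)<\mu(A)/16$. With $Z_i=|Y_i|^pI_{\{|Y_i|>L\}}$, Lemma 4 gives

$$\int_{\Delta_n}|m_n|^p\,d\mu\le(2K^4)^p\big(L^p\mu(\Delta_n)+\Sigma_N\big).$$

The upper limit is at most $3C(2K^4)^p\,\mathbf EZ_1$ a.s. Letting $L\to\infty$ proves (2).

*Proof of b):* We verify the hypothesis of Lemma 2. Along an infinite set of sample sizes, one of the four cases below holds.

In the first three cases we choose pairwise disjoint finite sets $G_n$, with independent subsets $Z_n$ of size at most $s$, and take $E$ from Lemma 6b). Given $F$, there are then infinitely many $n$ such that $F\cup Z_n$ is independent and $G_n$ misses $E\cup F$. We consider only these $n$.

In these cases each point of $Z_n$ gets mass $1/n$. One point $x_0\in Z_n$ gets a label $y>0$, and all other labels on $G_n$ are zero. Put $c_s=e^{-s-2}$. For large $n$, with probability at least $c_s$ the sample contains $Z_n$ and avoids any given disjoint set of mass at most $1/n$.

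*Case 1: The spaces are not step spaces.* Remove the previously chosen sets from $\mathcal X$, and let $T_n$ be a maximal independent subset of the remainder. On the remainder,

$$e_x=\sum_{t\in T_n}a_t(x)e_t\qquad\text{with }a_t\in V_{k_n}.$$

The vectors $a(x)$ are bounded and take infinitely many values. So the remainder has points $x_0,x_1\notin T_n$, in different cells, with

$$\|a(x_0)-a(x_1)\|_1\le\frac1{n^2|T_n|}.$$

The set $Z_n=\{x_0,x_1\}$ is independent because $1\in V_{k_n}$. Put $G_n=Z_n\cup T_n$ and $y=1$, and spread mass $1/n$ uniformly over $T_n$. The cost is $4/n$. If $S=Z_n$, interpolation is possible, and every interpolant has $\max_{T_n}|f|\ge n^2|T_n|$. The trap springs at level $n$.

*Case 2: The spaces are step spaces, circuits have size at most $s$, and $\kappa_n=\kappa(V_{k_n})\to\infty$.* Let $G_n$ be a circuit with $|c_{x_0}/c_{x_1}|=\kappa_n$. Since cells are infinite, these circuits can be chosen disjoint. Put $Z_n=G_n\setminus\{x_1\}$, give $x_1$ mass $1/n$, and let $y^p=\epsilon n/2$. The cost is $\epsilon/2+o(1)$. If $S=Z_n$, every interpolant has $|f(x_1)|=\kappa_ny$. The trap springs at level $\epsilon\kappa_n^p/2$.

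*Case 3: The spaces are step spaces, circuits have size at most $s$, $\kappa(V_{k_n})\le K$, and $b(V_{k_n})\to\infty$.* Take a previously unused point from each cell of a largest block, and call one of them $x_0$. By Lemma 3a), these points contain at least $(b(V_{k_n})-1)/s$ circuits through $x_0$.

By Lemma 3c), we can select $r_n\to\infty$ of these circuits that have the form $Z_n\cup T_{n,j}$, where $x_0\in Z_n$ and the sets $T_{n,j}$ are disjoint from $Z_n$ and from each other. No circuit contains another, so the $T_{n,j}$ are nonempty and $Z_n$ is independent. Put $T_n=\bigcup_jT_{n,j}$ and $G_n=Z_n\cup T_n$.

Fix a large $L$. Give each point of $T_n$ mass $L/(nr_n)$, and let $y^p=\epsilon n/2$. The cost is $\epsilon/2+o(1)$.

With probability at least $1-c_s/4$, at most $t=\lceil4sL/c_s\rceil$ draws fall in $T_n$. Given their number, they are independent and uniform on at least $r_n$ points in different cells. By Lemma 5, each falls in the span of $F$, $Z_n$, and its predecessors with probability at most

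$$(4K^4+1)^{|F|+s+t}/r_n\to0.$$

Thus, for large $n$, with probability at least $c_s/2$ we have $Z_n\subset S$ and $F\cup S$ is independent.

On this event, each of the $r_n$ circuit relations forces an interpolant to satisfy $|f|\ge y/(sK)$ somewhere on $T_{n,j}$. The trap springs at level $L\epsilon/(2(sK)^p)$, which exceeds $M$ if $L$ is large.

*Case 4: There are circuits $C_n$ with $|C_n|\to\infty$.* Take $E=\emptyset$. For large $n$ the set $F$ is independent. Extend it to a maximal independent subset $I$ of $F\cup C_n$. At most $|F|+1$ points $z$ are left out, and each set $I\cup\{z\}$ contains a unique circuit. The relations of these circuits span all relations on $F\cup C_n$, so the circuits cover $C_n$. One of them, $C^*$, has at least $|C_n|/(|F|+1)$ points.

Put $G=C^*\setminus F$. Then $|G|\to\infty$ and $|G|\le k_n+1=o(n)$, and $F\cup S$ is independent whenever $S\ne G$. Choose the sign of the relation on $C^*$ so that $\sum_{F\cap C^*}c_xh(x)\ge0$.

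All masses below are at most $L/n$, with $L$ fixed. The number of undrawn points of $G$ is then a sum of negatively correlated indicators whose mean tends to infinity. By Chebyshev's inequality, $\mathbf P\{S=G\}\to0$.

Suppose first that $p>1$. Let $q=p/(p-1)$ and normalize so that $\sum_G|c_x|^q=1$. On $G$ put

$$w(x)=L/n,\qquad h(x)=y\operatorname{sgn}(c_x)|c_x|^{q-1},\qquad y^p=\frac{\epsilon n}{2L}.$$

The cost is $\epsilon/2+o(1)$. The variable $\theta=\sum_{G\setminus S}|c_x|^q$ has mean at most $e^{-L}$. Hence $0<\theta\le2e^{-L}$ with probability at least $1/3$ for large $n$. Every interpolant satisfies

$$\Big|\sum_{G\setminus S}c_xf(x)\Big|\ge y(1-\theta).$$

Hölder's inequality gives $\sum_Gw|f|^p\ge(\epsilon/2)(1-\theta)^p\theta^{1-p}$, which exceeds $M$ if $L$ is large.

If $p=1$, let $x_0\in G$ maximize $|c_x|$. Give it mass $1/n$ and label $(\epsilon n/2)\operatorname{sgn}(c_{x_0})$. Give the other points mass $L/n$ and label zero. The cost is again $\epsilon/2+o(1)$. With probability tending to $1-e^{-1}$ we have $x_0\in S\ne G$. The relation then forces $\sum_{G\setminus\{x_0\}}|f|\ge\epsilon n/2$, and the trap springs at level $L\epsilon/2$. ∎

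*Corollary 1:* There is a sequence $k_n\to\infty$ with $k_n/n\to0$ for which some choice of minimizers is strongly universally consistent if and only if $\liminf_k\chi(V_k)<\infty$.

*Proof:* Necessity is Theorem 2b). For sufficiency, let $k_n$ be constant on dyadic ranges and move slowly through indices on which $\chi$ is bounded. ∎

*Corollary 2:* For the Walsh functions on $[0,1)$ in Paley's order, $\chi(V_{k_n})$ is bounded if and only if the odd part of $k_n$ is bounded.

*Proof:* Write $k=a2^j$ with $a$ odd. Then $V_k$ is a direct sum of rescaled copies of $V_a$, one on each dyadic interval of length $2^{-j}$. So $\chi(V_k)=\chi(V_a)<\infty$.

Dyadic translations preserve $V_a$ and permute its cells transitively. The number of blocks therefore divides both the dimension $a$ and the number of cells, which is a power of two. Thus there is only one block, and $b(V_a)\ge a$. ∎

For bounded responses the dividing line is different.

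*Theorem 3:* If some $\psi_j$ takes infinitely many values, then for every $k_n\to\infty$ minimization explodes for a distribution with $Y=h(X)\in\{0,1\}$. Otherwise, if $k_n\to\infty$ sufficiently slowly, basic minimizers are strongly consistent for every distribution with bounded $Y$.

*Proof:* Case 1 above uses only the labels $0$ and $1$ and does not use $k_n/n\to0$. This proves the first statement.

For the second, let $q_n$ be the number of cells and $K_n=\max\{2,\chi(V_{k_n})\}$. Require that $q_nK_n^{4p}\log n/n\to0$. A cell of mass at least $24\log n/n$ is deficient with probability at most $n^{-3}$. Hence $\mu(\Delta_n)\le24q_n\log n/n$ eventually a.s., and Lemma 4 gives (2). ∎

## VII. Neural Networks

A network chooses its basis functions from the data, so it might avoid the bad configurations of Section VI. On the line there are none to avoid. In the plane the data can force it into one.

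*Theorem 4:* Let $p\in[1,\infty)$ and $k_n\to\infty$, and minimize over $\mathcal H_{k_n}$.

a) If $d=1$ and $k_n/n\to0$, then some choice of minimizers is strongly universally consistent.

b) If $d\ge2$ and $k_n\log k_n/n\to0$, then minimization explodes for a distribution with $Y=h(X)$ and $\mathbf E|Y|^p<\infty$. If, in addition, $k_n/\log n$ is unbounded, then $Y$ can be taken bounded.

c) If $k_n\log k_n=o(\log n)$, then for every $d$ some choice of minimizers is strongly consistent for all distributions with bounded $Y$.

Part b) rests on the next lemma. Forcing large weights by repeated doubling is a classical device for threshold gates with many inputs (see Håstad [10]). Here the doubling is carried out by collinear triples in the plane.

*Lemma 7:* For each integer $r\ge3$ there exist

- a set $P\subset\mathbb R^2$ with $|P|\le40r$,
- a set $T\subset\operatorname{conv}(P)\setminus P$ with $|T|=24$,
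- a space $W\subset\mathbb R^P$ spanned by $1$ and indicators of halfplanes,
- a function $g\in W$ with $|g|\le10$, and a number $\delta\in(0,1)$,

with the following property. If every neuron of a network $f$ restricts on $P$ to an element of $W$, and $|f-g|\le\delta$ on $P$, then

$$\max_T|f|\ge2^r/48.$$

*Proof:* Let

$$\Gamma=\{0,\pm3\}\cup\{\pm2^i,\ \pm11\cdot2^i:0\le i\le r\}.$$

On three vertical lines, which we call walls, mark the *gates*

$$v_1(u)=(-1,u),\qquad v_2(u)=(0,-u/2),\qquad v_3(u)=(1,u),\qquad u\in\Gamma.$$

The gates $v_1(u_1),v_2(u_2),v_3(u_3)$ are collinear exactly when $u_1+u_2+u_3=0$. Let $\mathcal L$ be the set of these lines.

Let $P$ consist of the points $v\pm(0,\eta)$, where $v$ is a gate and $\eta\in(0,1/4)$ is chosen below. Then $|P|=6(4r+7)\le40r$. The *jump* of $f$ at $v$ is

$$j_v(f)=f(v+(0,\eta))-f(v-(0,\eta)).$$

Let $W$ be spanned by $1$ and the indicators of the upper halfplanes of the lines in $\mathcal L$. Each of these indicators has jump one at its three gates and zero at all others. So every element of $W$ has two properties:

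i) It takes the same value at the lowest points of the three walls, and along a wall it changes only at gates.

ii) Its jumps have the same sum on each wall.

We first construct $g$. Suppose that functions $\gamma_1,\gamma_2,\gamma_3$ on $\Gamma$ satisfy $\sum_i\gamma_i(u_i)=0$ whenever $\sum_iu_i=0$. Subtract their values at zero. The triples with a zero entry show that all three become the same odd function $\gamma$. Hence $\gamma(u+u')=\gamma(u)+\gamma(u')$ whenever the three arguments lie in $\Gamma$. Doubling and the identities $3=1+2$ and $11=3+8$ give $\gamma(u)=u\gamma(1)$. Thus each $\gamma_i$ is affine.

By duality, every vector of jumps that is orthogonal to the affine functions on each wall is attained in $W$. Prescribe the jumps $10,-11,1$ at $v_1(0),v_1(2^r),v_1(11\cdot2^r)$, and zero elsewhere. This gives $g\in W$ with values in $\{0,10,-1\}$.

Next, let $\phi(u)=u/11$ if $11$ divides $u$, and let $\phi(u)=0$ otherwise. Put

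$$\Phi(f)=\sum_{i=1}^3\sum_{u\in\Gamma}\phi(u)\,j_{v_i(u)}(f),$$

so that $\Phi(g)=2^r$. For a line $l\in\mathcal L$ with triple $(u_1,u_2,u_3)$, let $\alpha_l=\sum_i\phi(u_i)$.

If $\alpha_l\ne0$, then exactly one $u_i$ is a multiple of $11$, and it is nonzero. So some $11\cdot2^i$ is a sum of two numbers of the form $\pm3$ or $\pm2^j$. A nonzero sum of two signed powers of two has odd part $2^t\pm1$, which is never $11$. The sums $\pm3\pm3$ and $\pm3\pm1$ are too small. A sum $\pm3\pm2^j$ with $j\ge1$ is odd, so it must be $3+8$. Therefore $\alpha_l=0$ except for the twelve permutations of $\pm(3,8,-11)$, where $|\alpha_l|=1$.

For each of these twelve lines choose a short vertical segment, lying strictly between two walls, that crosses $l$ and meets no other line of $\mathcal L$. Take the segments disjoint. Their upper and lower endpoints $t_l^+,t_l^-$ form $T$. Now take $\eta$ so small that any line meeting a segment $[v-(0,\eta),v+(0,\eta)]$ on each wall does so at the gates of some $l\in\mathcal L$, and splits $T$ as $l$ does.

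We claim that every neuron $f$ with $f|_P\in W$ satisfies

$$\Phi(f)=\sum_{l:\,\alpha_l\ne0}\alpha_l\big(f(t_l^+)-f(t_l^-)\big).\tag{5}$$

If $f$ has no nonzero jump, then by i) it is constant on $P$, hence on $\operatorname{conv}(P)$, and both sides vanish. Otherwise, since $f$ is monotone along each wall, ii) shows that it has exactly one jump on each wall, all of the same sign. Its boundary then follows some $l\in\mathcal L$, and both sides equal that sign times $\alpha_l$.

By linearity, (5) holds for the network in the statement, so $|\Phi(f)|\le24\max_T|f|$. Choose $\delta$ so that $|f-g|\le\delta$ on $P$ implies $\Phi(f)\ge2^{r-1}$. ∎

*Proof of Theorem 4a):* On the ordered sample, a minimizer is constant on at most $k_n+1$ runs. Extend it to the line with a jump at the first point of each run after the first. Each resulting interval $A$ contains a sample point, and optimality gives $|m_n|\le\max_{X_i\in A}|Y_i|$ on $A$.

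Write $X_i$ as the quantile transform of a uniform variable $U_i$, with the pairs $(U_i,Y_i)$ i.i.d. An interval $A$ corresponds to an interval of length $\mu(A)$ in $(0,1)$. If $\mu(A)>0$, the latter contains an open dyadic interval $A'$ of length greater than $\mu(A)/4$. It is contained in the concentric open interval $B'$ that is seven times as long as $A'$. If $A$ is deficient at time $n\in[N,2N)$, then the fraction of $U_1,\dots,U_N$ in $A'$ is less than $\mu(A)/16$, and hence less than a quarter of the length of $A'$.

At each dyadic scale, the pairs $(A',B')$ split into seven families with disjoint sets $B'$. Lemma 1 thus applies to $(U_i,Y_i)$ with

$$C=7\sum_{j\in\mathbb Z}2^je^{-2^j/32}<\infty.$$

With $Z_i=|Y_i|^pI_{\{|Y_i|>L\}}$ we get

$$\int_{\Delta_n}|m_n|^p\,d\mu\le L^p\mu(\Delta_n)+4\Sigma_N.$$

Let $n\to\infty$ and then $L\to\infty$, and apply Theorem 1.

*Proof of Theorem 4b):* By placing the distribution on a plane, we may assume that $d=2$. We apply Lemma 2 with $E=\emptyset$. Given $F$, put $s=2|F|+1$, and let $r\ge3$ satisfy

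$$40sr\le k_n-|F|.\tag{6}$$

Choose a set $R$ of $k_n+1-|F|-s\dim W$ new points. Its purpose is to use up the spare neurons. Choose $s$ further points, no three collinear, and call these points and those of $F\cup R$ *sites*.

At each of the $s$ further points place a small similar copy $(P_i,T_i,W_i,g_i)$ of the configuration in Lemma 7. Rotate it so that none of its lines is parallel to a segment joining two sites. If the copies are small enough, the following hold:

1. No line meets three of the sets $\operatorname{conv}(P_i)$.
2. The halfplane indicators generating $W_i$ are constant on each $P_j$ with $j\ne i$.
3. The sets $\operatorname{conv}(P_i)$ and the points of $F\cup R$ have disjoint projections on some line.

By property 3, we can assign arbitrary constants to the sites with $s+|F|+|R|-1$ neurons. Add $\dim W-1$ neurons for each copy, which makes $k_n$ in all. By property 2, $\mathcal H_{k_n}$ then realizes arbitrary values on $F$ together with any element of

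$$W^*=\mathbb R^R\oplus W_1\oplus\dots\oplus W_s$$

on $Q=R\cup P_1\cup\dots\cup P_s$. Note that $\dim W^*=k_n+1-|F|$.

Given $y>0$, choose labels $h\in W^*$ with $|h|\le1$ on $R$ and $|h-yg_i|\le y\delta$ on $P_i$. Only finitely many subspaces of $\mathbb R^Q$ are spanned by $\{0,1\}$-vectors. We may therefore choose $h$ so that any such subspace containing $h$ contains $W^*$. Put $h=0$ on each $T_i$, and let $G=Q\cup T_1\cup\dots\cup T_s$.

Suppose that $f\in\mathcal H_{k_n}$ equals $h$ on $Q$. On $Q$, the span of $1$ and the neurons of $f$ contains $W^*$ and has dimension at most $k_n+1$. It is thus spanned by $W^*$ and at most $|F|$ neurons. By property 1, these neurons are all constant on some $P_i$. On that copy every neuron of $f$ restricts to an element of $W_i$. Lemma 7, applied to $f/y$, gives

$$\max_{T_i}|f|\ge y2^r/48.$$

Give mass $\log(800sr)/n$ to each point of the $P_i$, mass $\log(20k_n)/n$ to each point of $R$, and mass $1/(24sn)$ to each point of the $T_i$. Then

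$$\mathbf P\{S=Q\}\ge(1-1/n)^n-\tfrac1{20}-\tfrac1{20}\ge\tfrac18.$$

Put $\Lambda=40sr\log(800sr)$. By (6), $\Lambda\le k_n\log(20k_n)=o(n)$. The trap has cost at most $\Lambda(11y)^p/n+o(1)$, and when $S=Q$ it springs at level

$$\frac{(y2^r/48)^p}{24sn}.$$

For the first assertion, fix $r$ and let $(11y)^p=\epsilon n/(2\Lambda)$. Condition (6) holds for large $n$. The level is $\epsilon(2^r/528)^p/(48s\Lambda)$, which exceeds $M$ if $r$ is large.

For the second assertion, take $y=1$ and $r=\lceil2\log_2n\rceil$. Now (6) holds for infinitely many $n$. Along these $n$ the cost tends to zero and the level tends to infinity, while all labels are bounded by $11$.

*Proof of Theorem 4c):* Rewrite a minimizer, without changing its values on the sample, so that $1$ and its neurons are linearly independent there. Its design matrix has $t\le k_n+1$ columns and entries in $\{0,1\}$. All minors are integers of modulus at most $t!$. Hence minimal relations among the rows have at most $t+1$ terms and coefficient ratios at most $t!$.

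If $|Y|\le L$, then (4) gives $|m_n(X_i)|\le2(t+1)!\,L$. By Cramer's rule, the output weights satisfy

$$\sum_{i\ge0}|c_i|\le2\big((k_n+2)!\big)^2L=n^{o(1)}.$$

For large $n$, therefore, $m_n$ also minimizes the empirical error under the weight bound $\beta_n=n^{1/(4p)}$. Theorem 3 of [12] states that such minimizers are strongly consistent if $k_n,\beta_n\to\infty$, $k_n\beta_n^{2p}\log(k_n\beta_n)/n\to0$, and $\beta_n^{2p}=o(n^{1-\delta})$ for some $\delta>0$. These conditions hold here. ∎

## VIII. Concluding Remarks

The coefficient bound of [12] can be omitted only for models that are very close to histograms. We end with three comments on the scope of this conclusion.

*Remark 4 (Other Criteria):* The negative results use only the fact that the estimate belongs to the class and interpolates the data whenever the class allows it. They apply equally to quantile regression, to Huber's criterion, and to least squares with arbitrary positive data-dependent weights.

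*Remark 5 (Spaces That Are Not Nested):* Nestedness entered Theorem 2 through (1) and Lemma 6a). Suppose instead that the $L_p(\mu)$-distance from $f$ to the $n$th space tends to zero for every $\mu$ and every $f\in L_p(\mu)$, and keep the other assumptions. Lemma 6a) still holds, and by Markov's inequality every subsequence has a further subsequence along which (1) holds. So weak universal consistency is attainable exactly when $\chi$ has a finite upper limit. In particular, it is not attainable for splines of positive degree with nonrandom knots.

*Remark 6 (Remaining Questions):* We have not decided whether the additional condition for strong consistency in Theorem 2a) can be removed. For bounded responses, Theorem 4 places the critical number of neurons between $\log n/\log\log n$ and $\log n$, and we have not closed this gap. Smooth sigmoids, for which unconstrained minimizers need not exist, are not treated here.

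## References

[1] A. Belloni, V. Chernozhukov, D. Chetverikov, and K. Kato, "Some new asymptotic theory for least squares series: Pointwise and uniform results," *J. Econometrics*, vol. 186, pp. 345–366, 2015.

[2] P. Binev, A. Cohen, W. Dahmen, and R. DeVore, "Universal algorithms for learning theory. Part II: Piecewise polynomial functions," *Constr. Approx.*, vol. 26, pp. 127–152, 2007.

[3] X. Chen and T. M. Christensen, "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *J. Econometrics*, vol. 188, pp. 447–465, 2015.

[4] L. Devroye, "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-4, pp. 154–157, 1982.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

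[6] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

[7] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, pp. 85–90, 1960.

[8] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1146–1151, 1993.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer, 2002.

[10] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, pp. 484–492, 1994.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, UK: Cambridge Univ. Press, 2017.

[12] G. Lugosi and K. Zeger, "Nonparametric estimation via empirical risk minimization," *IEEE Trans. Inform. Theory*, vol. 41, pp. 677–687, 1995.

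[13] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," arXiv:2102.12919, 2021.

[14] A. Nobel, "Histogram regression estimation using data-dependent partitions," *Annals Statist.*, vol. 24, pp. 1084–1105, 1996.

[15] O. Shamir, "The sample complexity of learning linear predictors with the squared loss," *J. Machine Learning Res.*, vol. 16, pp. 3475–3486, 2015.

[16] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[17] C. J. Stone, "Consistent nonparametric regression," *Annals Statist.*, vol. 5, pp. 595–645, 1977.
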